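# Exact Convergence Rate of the Hybrid MMSIS Conjugate Gradient Method with a Large Multiplier on Ill-Conditioned Problems under Exact Line Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid conjugate gradient method HMMSIS of Malik et al. multiplies its coefficient by $\mu=6$ and converges globally under exact line search. This paper determines the best convergence rate that can be added to that result. Let the objective be twice continuously differentiable, with bounded level sets and a unique global minimizer. Let the Hessian there be positive definite with condition number $\kappa$, and put $s=(\kappa-1)/(\kappa+1)$. For every such function with $\kappa\ge100$ and every $\mu\ge6$, the largest root convergence factor of the objective error, over runs that converge to the minimizer, is exactly $s-(1-s^2)/(\mu(\mu-2)s)$. This is worse than the factor $s^2$ of steepest descent, and it is attained on an open set of initial points. For $\mu=6$ and a zero initial point, it is also attained with probability tending to one on two families of large random quadratics.**

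***Index Terms*—Hybrid conjugate gradient method, exact line search, lower bound, convergence rate, restart, steepest descent.**

## I. Introduction

Conjugate gradient methods address the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, they compute

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

Throughout this paper the line search is exact:

$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k).\tag{3}$$

Write $[a]_+=\max\{a,0\}$. The coefficients relevant here are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{HuS}=\big[\min\{\beta_k^{PRP},\beta_k^{FR}\}\big]_+,$$

$$\beta_k^{MMSIS}=\frac{\Big[\|g_k\|^2-\Big(1+\frac{\|g_k\|}{\|g_{k-1}\|}\Big)|g_k^Tg_{k-1}|\Big]_+}{\|d_{k-1}\|^2}.$$

They are due to Fletcher and Reeves [1], Polak and Ribière [2], Hu and Storey [3], and Malik et al. [4]. The last one has the denominator of Rivaie et al. [5], and its numerator acts like the restart test of Powell [6]. Malik, Mamat, Abas, Sulaiman and Sukono [7] proposed the hybrid

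$$\beta_k^{HMMSIS}=\big[\mu\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\big]_+\tag{4}$$

with $\mu=6$. Their convergence theorem gives $\liminf\|g_k\|=0$, but no rate.

Rates are well understood for steepest descent. Let $x^*$ be the minimizer and $F_k=f(x_k)-f(x^*)$. On a strictly convex quadratic with condition number $\kappa$, the Kantorovich inequality gives $F_{k+1}\le s^2F_k$, where $s=(\kappa-1)/(\kappa+1)$. De Klerk, Glineur and Taylor [8] extended this to smooth strongly convex functions. Akaike [9] found the limiting zigzag, and Yu [10] obtained the sharp lower bound on the rate for almost every initial point. Limiting directions of restarted linear conjugate gradients are studied in [11], [12], and steepest descent with a constant relaxation factor in [13]–[15].

For conjugate gradients, Crowder and Wolfe [16] and Powell [17] showed that a wrong first direction can replace finite termination by linear convergence. Das Gupta et al. [18] gave functions on which FR and PRP do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [19] constructed functions on which the plane form of conjugate gradients needs $\Omega(\kappa\log(1/\varepsilon))$ iterations. The bounds in [18], [19] concern specially constructed functions and initial points.

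For HMMSIS, we find the exact worst-case rate on each individual function. Define

$$R_\mu(s)=s-\frac{1-s^2}{\mu(\mu-2)s}.\tag{5}$$

Let $f\in C^2$ have bounded level sets and a unique, nondegenerate global minimizer, and let $\kappa$ be the condition number of the Hessian there. We prove the following.

1. If $\mu>1+\sqrt{1+2s}/s$, then $F_k^{1/k}\to R_\mu(s)>s^2$ on a nonempty open set of initial points. This covers every $\mu>1+\sqrt3$ once $\kappa$ is large.
2. If $\mu\ge6$ and $\kappa\ge100$, then $\limsup F_k^{1/k}\le R_\mu(s)$ for every run that converges to $x^*$.
3. If $\mu=6$ and $x_0=0$, the worst rate occurs with probability tending to one as $n\to\infty$ on square Gaussian least squares problems and on the discrete one-dimensional Poisson problem with Gaussian right-hand side.

Since $R_6(s)=1-13/(6\kappa)+O(\kappa^{-2})$ and $s^2=1-4/\kappa+O(\kappa^{-2})$, the method of [7] then needs about $24/13$ times as many iterations per digit as the worst case of steepest descent.

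Two ideas are borrowed. Our Lyapunov function is a multiple of the design criterion associated with relaxed steepest descent by Haycroft, Pronzato, Wynn and Zhigljavsky [14], [15]. The argument that identifies the limiting pair of eigenvalues is that of Akaike [9]. The new steps are to prove monotonicity for a conjugate gradient cycle, and to control the runs in which restarts are irregular or absent.

Section II computes the two steps that follow a restart. Section III proves the lower bound and Section IV the matching upper bound. Section V treats the random problems, and Section VI concludes.

## II. The Coefficient and the Two-Step Map

We analyze Algorithm 2 of [7], with zero stopping tolerance and a free multiplier.

**Algorithm 1.** *(HMMSIS with multiplier $\mu>0$)*

Step 1. Choose $x_0$, and let $d_0=-g_0$ and $k=0$.

Step 2. Terminate if $g_k=0$.

Step 3. Obtain $\alpha_k$ from (3) and $x_{k+1}$ from (2).

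Step 4. Obtain $\beta_{k+1}$ from (4) and $d_{k+1}$ from (2). Increase $k$ by one and return to Step 2.

After termination the sequence is taken to be constant. An index $j$ is a *restart* if $d_j=-g_j$. We write $u_k=g_k/\|g_k\|$ and $\rho_k=\|g_{k+1}\|/\|g_k\|$. Multiplying $f$ by a positive constant does not change the iterates.

**Lemma 1.** *While $g_k\ne0$, we have $g_k^Td_k=-\|g_k\|^2$, $g_{k+1}^Td_k=0$, and*

$$\beta_{k+1}=\mu\,\frac{\big[\|g_{k+1}\|^2-(1+\rho_k)|g_{k+1}^Tg_k|\big]_+}{\|d_k\|^2}\le\mu\,[\beta_{k+1}^{PRP}]_+.\tag{6}$$

*This remains true for any first direction with $g_0^Td_0=-\|g_0\|^2$.*

*Proof:* The two identities follow by induction from (2) and (3), and they give $\|d_k\|\ge\|g_k\|$. The expression in the first bracket of (6) is at most $g_{k+1}^T(g_{k+1}-g_k)$. If it is positive, then $0<\beta_{k+1}^{MMSIS}\le\beta_{k+1}^{PRP}$. Otherwise both $\beta_{k+1}^{MMSIS}$ and (4) vanish. ■

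Let $\mu>2$ and $\nu=\mu-1$. Let $A$ be symmetric positive definite, with extreme eigenvalues $m<L$ and $\kappa=L/m$. "Quadratic" will mean quadratic with Hessian $A$. For a unit vector $u$, define

$$b=u^TAu,\qquad V=\|(A-b)u\|^2,\qquad t=\frac{\nu b}{\mu},\qquad K=\frac{\mu\nu V}{b},\qquad \Psi(u)=\mu V+b^2.$$

The *weights* of $u$ are the squared norms of its components in the eigenspaces of $A$. They form a probability distribution on the spectrum, with mean $b$ and variance $V$. If it is supported in $[\lambda,\lambda']$, then

$$V\le(\lambda'-b)(b-\lambda),\tag{7}$$

with equality exactly when it is supported on the endpoints.

When $V>0$, put

$$e=\frac{(A-b)u}{\sqrt V},\qquad a=e^TAe,\qquad P=ab+(\nu^2-1)V,$$

$$\pi(\zeta)=(\zeta-b)(\zeta-a)-V,\qquad h(\zeta)=\zeta-t-\frac{\pi(\zeta)}K.$$

The polynomial $h$ depends only on the weights, and does so continuously. Since $\pi$ is the characteristic polynomial of the compression of $A$ to $\operatorname{span}\{u,e\}$, we have $ab>V$ and $P>\nu^2V$.

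Let $w=\pi(A)u/K$. Then $Kw/\sqrt V$ is the component of $Ae$, and hence of $(A-L/2)e$, orthogonal to $u$ and $e$. This gives the orthogonal decomposition and the bound

$$v:=h(A)u=\frac b\mu u+\sqrt V\,e-w,\qquad \|w\|\le\frac{L\sqrt V}{2K}.\tag{8}$$

Set $\mathcal Tu=-v/\|v\|$ and $c=\sqrt V/\|v\|$.

**Lemma 2.** *Let $f$ be quadratic, let $j$ be a restart, and suppose that $u=u_j$ has $V>0$. Then $\beta_{j+1}>0$ and*

$$g_{j+2}=-\frac KP\,h(A)g_j,\qquad F_j-F_{j+1}\ge\nu^2(F_{j+1}-F_{j+2}).\tag{9}$$

*In particular, $u_{j+2}=\mathcal Tu_j$. The expression in the first bracket of (6) is strictly negative for $k=j+1$, so that $j+2$ is a restart, if*

$$c+\frac{P}{\mu\nu V}\,c^2>1.\tag{10}$$

*Proof:* By homogeneity, assume $g_j=u$. Then $\alpha_j=1/b$, $g_{j+1}=-(\sqrt V/b)e$ and $\beta_{j+1}=\mu V/b^2$. Hence

$$d_{j+1}=\frac1b\Big(A-b-\frac{\mu V}b\Big)u,\qquad d_{j+1}^TAd_{j+1}=\frac{VP}{b^3},\qquad \alpha_{j+1}=\frac bP.$$

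It follows that

$$Pg_{j+2}=\big(A^2-(a+b+K)A+P\big)u=-Kh(A)u,$$

where we used $Kt=\nu^2V$. The two decreases of $f$ are $1/(2b)$ and $V/(2bP)$, which proves (9).

The cosine of the angle between $g_{j+1}$ and $g_{j+2}$ is $c$, and $\|g_{j+1}\|/\|g_{j+2}\|=cP/(\mu\nu V)$. So the expression in the bracket equals $\|g_{j+2}\|^2\big(1-c-c^2P/(\mu\nu V)\big)$. ■

Call $u$ *balanced* on $(\lambda,\lambda')$ if it has exactly two nonzero weights, at eigenvalues $\lambda<\lambda'$, and $t=(\lambda+\lambda')/2$. The pair determines $b$, and therefore the weights. Scale $A$ so that $\lambda=1-\sigma$ and $\lambda'=1+\sigma$. Then $w=0$, $ab-V=1-\sigma^2$, and

$$t=1,\quad V=\sigma^2-\nu^{-2},\quad K=\nu^2\sigma^2-1,\quad P=(\nu^2-1)\sigma^2,\quad \|v\|=\sigma.\tag{11}$$

Thus $\mathcal T$ preserves the weights of a balanced vector, and the two steps multiply the gradient norm by

$$\frac KP\|v\|=R_\mu(\sigma).\tag{12}$$

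The left side of (10) equals $c+1-1/\nu$, with $c^2=K/(\nu\sigma)^2$. So a balanced vector satisfies (10) exactly when $K>\sigma^2$.

## III. Lower Bound Analysis of the Hybrid Conjugate Gradient Method

Let $t'$ denote the value of $t$ at $\mathcal Tu$. Call $u$ *regular* if $V>0$, (10) holds, and

$$K-L+t'>0,\qquad C:=(K-L+t')^2+\frac{t'^2}\nu-\frac{\Psi(u)}\mu>0.\tag{13}$$

The regular vectors form an open subset of the unit sphere.

**Lemma 3.** *If $u$ is regular, then $\Psi(\mathcal Tu)\ge\Psi(u)$, with equality only if $u$ is balanced.*

*Proof:* Put $\Phi=\Psi(u)/\mu$, $\Phi'=\Psi(\mathcal Tu)/\mu$ and $W=\|(A-t)u\|^2=V+b^2/\mu^2$. Then $\Phi=W+t^2/\nu$ and $\|v\|^2=W+\|w\|^2$. The same formula for $\Phi$ at $\mathcal Tu$ reads

$$\Phi'\|v\|^2=\|(A-t')v\|^2+\frac{t'^2}\nu\|v\|^2.$$

From (8) and the description of $w$ above it,

$$u^T(A-t')v=\Phi-\frac{tt'}\nu,$$

$$w^T(A-t')v=(K+t')\|w\|^2-w^TAw\ge(K-L+t')\|w\|^2.$$

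Apply Bessel's inequality to $(A-t')v$ along $u$, $e$ and $w$, and use the identity

$$\Big(\Phi-\frac{tt'}\nu\Big)^2+\frac{t'^2}\nu W=\Phi\Big(W+\frac{(t'-t)^2}\nu\Big).$$

The result is

$$(\Phi'-\Phi)\|v\|^2\ge\frac\Phi\nu(t'-t)^2+\big(e^T(A-t')v\big)^2+C\|w\|^2\ge0.$$

If $\Phi'=\Phi$, all three terms vanish. Since $w=0$, the plane $\operatorname{span}\{u,e\}$ is invariant under $A$. So $u$ has exactly two nonzero weights, at some $\lambda<\lambda'$, and $v=(A-t)u$. The other two terms show that $(A-t)^2u$ is parallel to $u$. Hence $(\lambda-t)^2=(\lambda'-t)^2$, and $u$ is balanced. ■

The next lemma gives an explicit set of regular vectors. Define

$$\Omega=\{u:\ \|u\|=1,\ \Psi(u)\ge\tfrac65L^2\}.$$

**Lemma 4.** *Let $\mu\ge6$. Every $u\in\Omega$ has $K\ge\frac32L$, and every unit vector with $K\ge\frac32L$ is regular.*

*Proof:* Scale so that $L=1$. By (7), $V\le b(1-b)$, that is, $b\le1-K/(\mu\nu)$. Therefore

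$$\Psi=b\Big(b+\frac K\nu\Big)\le\Big(1-\frac K{\mu\nu}\Big)\Big(1+\frac K\mu\Big)\le1+\frac{\mu-2}{\mu\nu}K\le1+\frac{2K}{15}.$$

This proves the first assertion.

Now let $K\ge3/2$. Then $C\ge(K-1)^2-(1+2K/15)/6>0$, so (13) holds. By (8),

$$c^{-2}\le1+\frac tK+\frac1{4K^2}\le\frac{16}9.$$

Thus $c\ge3/4$. Since $P/(\mu\nu V)>\nu/\mu\ge5/6$, (10) holds as well. ■

The following theorem shows that one restart in $\Omega$ decides the rate of the whole run.

**Theorem 1.** *Let $\mu\ge6$, let $f$ be quadratic, and let $j$ be a restart with $u_j\in\Omega$. Let $m'$ and $L'$ be the smallest and largest eigenvalues at which $u_j$ has nonzero weight. Then the later restarts are exactly $j+2,j+4,\dots$, and*

$$\lim_{k\to\infty}F_k^{1/k}=R_\mu\Big(\frac{L'-m'}{L'+m'}\Big).$$

*Proof:* By Lemmas 2–4, the restarts occur as stated, $u_{j+2i}=\mathcal T^iu_j$ stays in the compact set $\Omega$, and $\Psi$ is nondecreasing along this sequence. Every cluster point $u$ satisfies $\Psi(\mathcal Tu)=\Psi(u)$ and is therefore balanced.

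The weight vectors of $u_{j+2i}$ thus have finitely many cluster points. Their successive differences tend to zero, because $\mathcal T$ is continuous and preserves balanced weights. Hence they converge to the balanced weights of one pair $(\lambda,\lambda')$, with $m'\le\lambda<\lambda'\le L'$.

We next show that the weights at $m'$ and $L'$ never vanish. Let $u\in\Omega$ have its weights in $[m',L']$. If $t\le m'$, then (7) gives $\mu V\le(L-b)b$ and $\Psi\le L^2$, which is false. So $t>m'$. Since $\pi(m')\ge0$, we get $h(m')<0$. Also $\pi(L')\le(L'-b)L$ and $K>L$, so $h(L')\ge b-t>0$. The claim follows from (9) by induction.

The polynomials $h$ converge to

$$h_*(\zeta)=\zeta-\frac{\lambda+\lambda'}2-\frac{(\zeta-\lambda)(\zeta-\lambda')}{K_*},\qquad K_*\ge\tfrac32L.$$

We have $h_*(\zeta)<h_*(\lambda)<0$ for $\zeta<\lambda$, and $h_*(\zeta)>h_*(\lambda')>0$ for $\lambda'<\zeta\le L$. If $m'<\lambda$, the positive ratio of the weights at $m'$ and $\lambda$ would eventually grow geometrically, although it tends to zero. So $\lambda=m'$, and likewise $\lambda'=L'$.

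By (12), $\|g_{j+2i+2}\|/\|g_{j+2i}\|$ converges to the stated value of $R_\mu$. Since $F_k$ is nonincreasing and lies between two positive multiples of $\|g_k\|^2$, the sequence $F_k^{1/k}$ has the same limit. ■

For general objectives we use the following assumption.

**Assumption 1.** *(A1) The function $f$ is twice continuously differentiable, has bounded level sets, and has a unique global minimizer $x^*$. (A2) The matrix $A=\nabla^2f(x^*)$ is positive definite.*

Under Assumption 1, the level sets shrink to $x^*$ as the level decreases to $f(x^*)$. Near $x^*$, the quantities $F_k$ and $\|g_k\|^2$ are again comparable. Let $B_k$ be the average of the Hessian over the segment $[x_k,x_{k+1}]$. Then $g_{k+1}-g_k=\alpha_kB_kd_k$, and Lemma 1 gives

$$g_{k+1}=g_k+\frac{\|g_k\|^2}{d_k^TB_kd_k}B_kd_k.\tag{14}$$

Equations (14), (6) and (2) express $(g_{k+1},d_{k+1})$ as a function of $(B_k,g_k,d_k)$. It is continuous where $B_k$ is positive definite and $g_k^Td_k=-\|g_k\|^2\ne0$, and it is homogeneous of degree one in $(g_k,d_k)$. The quadratic case is $B_k=A$.

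**Theorem 2.** *Suppose that Assumption 1 holds, $\kappa>1$ and $\mu>1+\sqrt{1+2s}/s$. Then there is an open set of initial points, with $x^*$ in its closure, from which Algorithm 1 converges to $x^*$, restarts exactly at the even indices, and satisfies*

$$\lim_{k\to\infty}F_k^{1/k}=R_\mu(s)>s^2.$$

*Proof:* Scale so that $m=1-s$ and $L=1+s$. The hypothesis gives $\nu^2s^2>1+2s$, and hence

$$R_\mu(s)-s^2=\frac{(1-s)(\nu^2s^2-s^2-s-1)}{(\nu^2-1)s}>0.$$

By (7), $\Psi\le\mu(L-b)(b-m)+b^2$. The right side has its unique maximum at $b=\mu/\nu\in(m,L)$. So $\Psi$ attains its maximum $\Psi^*$ exactly on the set $Z$ of vectors balanced on $(m,L)$.

On $Z$ we have $K>2s$ by (11). Thus (10) holds, $K-L+t'=K-s>0$, and $C=(K-s)^2-s^2>0$. Every vector in $Z$ is therefore regular.

Let $U_\gamma$ be the set of unit vectors with $\Psi\ge\Psi^*-\gamma$. Fix $r\in(R_\mu(s),1)$. Choose $\gamma>0$ so small that all vectors of $U_\gamma$ are regular and satisfy $K\|v\|/P<r$, and all its balanced vectors lie in $Z$. By Lemma 3, $U_\gamma$ is invariant under $\mathcal T$, and every cluster point of an orbit in it lies in $Z$. By Dini's theorem,

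$$\Psi(\mathcal T^iu)\uparrow\Psi^*\quad\text{uniformly on }U_\gamma.\tag{15}$$

Choose $N\ge1$ with $\mathcal T^NU_\gamma\subset U_{\gamma/2}$.

By compactness and the strictness of (10), there is $\tau>0$ with the following property. Suppose that $j$ is a restart, $u_j\in U_\gamma$, and $\|B_k-A\|<\tau$ for $j\le k<j+2N$. Then restarts occur at every second index up to $j+2N$, and

$$u_{j+2N}\in U_\gamma,\qquad \|g_{j+2N}\|<r^N\|g_j\|.$$

Take any $x_0\neq x^*$ with $\Psi(u_0)>\Psi^*-\gamma$ in a sufficiently small open neighborhood of $x^*$. These points form an open set. It has $x^*$ in its closure because $\nabla f$ is a local diffeomorphism. The run stays in the level set of $x_0$, so $\|B_k-A\|<\tau$ for all $k$. By induction, the above property applies at every multiple of $2N$. Hence $x_k\to x^*$ and $B_k\to A$.

For each fixed $i$, it follows that $u_{2Nl+2i}-\mathcal T^iu_{2Nl}\to0$ as $l\to\infty$. Using this for $N$ consecutive large values of $i$, together with (15), gives $\Psi(u_{2i})\to\Psi^*$. Thus $u_{2i}$ approaches $Z$, and (12) yields $\|g_{2i+2}\|/\|g_{2i}\|\to R_\mu(s)$. The limit of $F_k^{1/k}$ follows as in Theorem 1. ■

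## IV. Upper Bound Analysis of the Hybrid Conjugate Gradient Method

This section shows that a run on a quadratic which never restarts in $\Omega$ has a factor strictly below $R_\mu(s)$.

Until Theorem 4, let $f$ be quadratic, $\mu\ge6$ and $\kappa\ge100$. Scale so that $L+m=1$, and put

$$\epsilon=Lm=\frac{1-s^2}4<\frac1{100},\qquad E_k=2\epsilon F_k,\qquad \delta_k=2(F_k-F_{k+1}),\qquad D_k=\frac{\delta_k}{E_k}.$$

Then $F_{k+1}=(1-\epsilon D_k)F_k$, so the Kantorovich factor $s^2$ corresponds to $D_k=4$. Since $A+\epsilon A^{-1}\preceq I$,

$$g_k^TAg_k\le\|g_k\|^2-E_k,\qquad \delta_k=\alpha_k\|g_k\|^2=\frac{\|g_k\|^4}{d_k^TAd_k}\ge\|g_{k+1}-g_k\|^2.\tag{16}$$

The first lemma handles steps that are not followed by a restart.

**Lemma 5.** *Let $k\ge1$ and $\beta_{k+1}>0$. Then:*

*1) $D_k>3/2$.*

*2) If also $\beta_{k+2}>0$ and $D_{k+1}<9/4$, then $D_k+D_{k+1}>9/2$.*

*Proof:* Put $H=d_{k-1}^TAd_{k-1}$, so that $\beta_k^{PRP}=g_k^TAd_{k-1}/H$. Define

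$$G=\frac{\|g_k\|^2}{E_k}>1,\qquad p_k=\beta_k^{PRP}\frac{\sqrt{HE_k}}{\|g_k\|^2},\qquad z=(\beta_k-\beta_k^{PRP})\frac{\sqrt{HE_k}}{\|g_k\|^2}.$$

Expanding $d_k^TAd_k$ and using (16),

$$\frac1{D_k}\le\frac1G-\frac1{G^2}+z^2-p_k^2\le\frac14+z^2-p_k^2.\tag{17}$$

By Lemma 1,

$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_k(\beta_k-\beta_k^{PRP})H=\delta_kGz(z+p_k).\tag{18}$$

Write $\rho=\rho_k$ and $\chi=g_{k+1}^Tg_k/\|g_k\|^2$. The hypothesis $\beta_{k+1}>0$ means $|\chi|<\rho^2/(1+\rho)$. For every $\rho\ge0$,

$$(1+\rho^2)(1+\rho)-3.6\rho^2=(\rho-1.5)^2(\rho+0.4)+0.05(2-\rho)\ge0.$$

This is clear for $\rho\le2$, and for $\rho>2$ the first term on the right exceeds $\rho/4$. Hence $1+\rho^2-2\chi>1.6\chi$. With (16) and (18), this gives

$$Gz(z+p_k)<\tfrac58.$$

Suppose that $D_k<4$. Then $z^2>p_k^2$ by (17), so $\beta_k\neq0$. By (6), $p_k>0$ and $z+p_k>0$, and therefore $z>p_k>0$. The first inequality in (17) and the arithmetic-geometric mean inequality give

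$$Gz^2\ge G\Big(\frac1{D_k}+p_k^2\Big)+\frac1G-1\ge\eta_k:=2\sqrt{\frac1{D_k}+p_k^2}-1>0.$$

Since $Gz\ge\sqrt{Gz^2}$, we conclude that

$$\eta_k+p_k\sqrt{\eta_k}<\tfrac58\qquad\text{whenever }D_k<4.\tag{19}$$

If $D_k\le3/2$, then $\eta_k\ge2\sqrt{2/3}-1>5/8$, contrary to (19). This proves 1).

For 2), note that when $D_k<4$, (17) and (18) give

$$\frac{\rho^2}{1+\rho}>\chi\ge D_kz^2\ge1-\frac{D_k}4.\tag{20}$$

Moreover, by (16) and the definition of $p_{k+1}$,

$$p_{k+1}=\Big(1-\frac\chi{\rho^2}\Big)\sqrt{\frac{E_{k+1}}{\delta_k}}>\frac\rho{1+\rho}\sqrt{\frac1{D_k}-\epsilon}.\tag{21}$$

Both 1) and (19) apply at the index $k+1$. There are three cases.

- Case 1. If $D_k>3$, then $D_k+D_{k+1}>9/2$ by 1).
- Case 2. If $5/2<D_k\le3$, then (20) gives $\rho>0.64$, and (21) gives $p_{k+1}>0.39\cdot0.568>0.22$. If $D_{k+1}\le2$, then $\eta_{k+1}>0.48$, and the left side of (19) exceeds $0.48+0.22\cdot0.69>5/8$. So $D_{k+1}>2$, and the sum exceeds $9/2$.
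- Case 3. If $D_k\le5/2$, then $\rho>0.82$ and $p_{k+1}>0.45\cdot0.624>0.28$. Since $D_{k+1}<9/4$, we get $\eta_{k+1}>4/9$. The left side of (19) then exceeds $4/9+0.28\cdot2/3>5/8$, so this case cannot occur. ■

Consider $l$ consecutive indices $k\ge1$ with $\beta_{k+1}>0$. Pair each index that has $D_k<9/4$ with its predecessor, unless it is the first of the $l$ indices. By Lemma 5, that predecessor has $D_{k-1}>9/4$, so the pairs are disjoint. Consequently, over these indices,

$$\sum D_k\ge\tfrac94\,l-\tfrac34.\tag{22}$$

**Lemma 6.** *If $j$ is a restart and $u_j\notin\Omega$, then $D_j>9/2$.*

*Proof:* Assume $\|g_j\|=1$. Every convex combination $g$ of $g_j$ and $g_{j+1}$ is the gradient at a point of the search line. Hence $E_{j+1}\le\epsilon\,g^TA^{-1}g\le\|g\|^2$.

The two gradients are orthogonal and $\|g_{j+1}\|^2=V/b^2$, so the least value of $\|g\|^2$ is $V/(V+b^2)$. Since $\delta_j=1/b$ and $6V<1.2-b^2$,

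$$\frac1{D_j}-\epsilon=\frac{E_{j+1}}{\delta_j}\le\frac{bV}{V+b^2}\le\frac{b(1.2-b^2)}{1.2+5b^2}<\frac4{19}.$$

The last inequality says that $19b^3+20b^2-22.8b+4.8>0$. By the tangent bound $b^3\ge0.48b-0.128$, this cubic is at least $20b^2-13.68b+2.368$, which has negative discriminant. Finally, $4/19+1/100<2/9$. ■

**Theorem 3.** *Let $f$ be a strictly convex quadratic with $\kappa\ge100$, and let $\mu\ge6$. Put $Q=1-\frac9{16}(1-s^2)$. Then $Q<R_\mu(s)<s$. Every run of Algorithm 1 either satisfies $F_k\le Q^kF_0$ for all $k$, or has a restart $j$ with $u_j\in\Omega$. In both cases,*

$$F_k\le s^kF_0\ \text{ for all }k,\qquad \limsup_{k\to\infty}F_k^{1/k}\le R_\mu(s).$$

*The bound on the upper limit also holds for any first direction with $g_0^Td_0=-\|g_0\|^2$.*

*Proof:* Since $s\ge99/101$,

$$\frac{1-R_\mu(s)}{1-s^2}\le\frac1{1+s}+\frac1{24s}<0.55<\frac9{16}.$$

So $Q<R_\mu(s)$, and $R_\mu(s)<s$ is clear from (5).

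Suppose that $F_k>0$ and that no restart $j<k$ has $u_j\in\Omega$. Split $0,\dots,k-1$ into blocks $j,\dots,j+l-1$, each having its first index as its only restart. We claim that $\sum D_i\ge9l/4$ on each block.

- Case 1. If $l\le2$, this follows from Lemma 6.
- Case 2. If $l\ge3$, then $D_{j+1}>3/2$ by Lemma 5. By (9), $D_j\ge25D_{j+1}(1-\epsilon D_j)$, which gives $D_j>27$. By (22), the indices $j+1,\dots,j+l-2$ contribute at least $\frac94(l-2)-\frac34$. The total exceeds $9l/4$.

The arithmetic-geometric mean inequality now gives

$$\frac{F_k}{F_0}=\prod_{i<k}(1-\epsilon D_i)\le\big(1-\tfrac94\epsilon\big)^k=Q^k.$$

This proves the alternative.

After a restart in $\Omega$, Theorem 1 applies, and $R_\mu$ is increasing in its argument. This bounds the upper limit. From that restart on, each pair of steps begins with a steepest descent step, which multiplies $F$ by at most $s^2$. Hence $F_k\le s^kF_0$ throughout.

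Finally, consider a nonterminating run with a general first direction. If it ever restarts, the result applies from that index. Otherwise (22) gives $\limsup F_k^{1/k}\le Q$. ■

The main theorem combines the two bounds.

**Theorem 4.** *Suppose that Assumption 1 holds, $\kappa\ge100$ and $\mu\ge6$. Then every run of Algorithm 1 that converges to $x^*$ satisfies*

$$\limsup_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k}\le s-\frac{1-s^2}{\mu(\mu-2)s}.$$

*The limit exists and equals the right side on an open set of initial points with $x^*$ in its closure.*

*Proof:* The second assertion follows from Theorem 2, since $25s^2>1+2s$.

For the first, consider a nonterminating run that converges to $x^*$. Then $B_k\to A$. By (6) and (14),

$$\beta_{k+1}\le\mu\,\frac{|g_{k+1}^TB_kd_k|}{d_k^TB_kd_k}.$$

So for large $k$, the pair $(g_k,d_k)/\|g_k\|$ lies in the compact set

$$\mathcal X=\{(g,d):\ \|g\|=1,\ g^Td=-1,\ \|d\|\le1+2\mu\kappa\}.$$

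Fix $r>0$ with $r^2>R_\mu(s)$. By Theorem 3, for each pair in $\mathcal X$ there is a least $N\ge1$ such that $N$ steps with the matrix $A$ give a gradient of norm below $r^N$. The earlier gradients are nonzero. By continuity, the strict inequality persists for nearby pairs and for matrices near $A$.

A finite subcover of $\mathcal X$ gives $N_0$ such that, for every large $k$, some $N\in\{1,\dots,N_0\}$ satisfies $\|g_{k+N}\|<r^N\|g_k\|$. Since $F_k$ is nonincreasing and comparable to $\|g_k\|^2$, we obtain $\limsup F_k^{1/k}\le r^2$. Now let $r^2$ decrease to $R_\mu(s)$. ■

**Remark 1.** The loss against steepest descent is caused by the multiplier. Inequality (17) holds on quadratics for every $\kappa$ and every $\mu>0$. If $\mu\le2$, then (6) gives $|z|\le|p_k|$, and so $F_{k+1}\le s^2F_k$ at every step. This includes the spectral method of [7] when it is run with exact line search, which is the case $\mu=1$.

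## V. Results for Random Test Problems

Let $\xi\in\mathbb R^n$ be a standard Gaussian vector, and take $x_0=0$. We consider two problems.

- Problem 1. $f(x)=\frac12x^TAx-\xi^Tx$, where $A=\operatorname{tridiag}(-1,2,-1)$.
- Problem 2. $f(x)=\frac12\|Xx-\xi\|^2$, where $X$ is an $n\times n$ matrix with independent $N(0,1/n)$ entries, independent of $\xi$. Here $A=X^TX$.

For Problem 2 we use two classical limits in probability. The empirical spectral distribution of $X^TX$ converges to the density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $(0,4]$ [20], and its largest eigenvalue converges to $4$ [21].

**Theorem 5.** *Let $\mu=6$. For each of Problems 1 and 2, with probability tending to one as $n\to\infty$, Algorithm 1 restarts exactly at the even indices and $\lim_{k\to\infty}F_k^{1/k}=R_6(s)$.*

*Proof:* In both problems $m\to0$ and $L\to4$ in probability, and all weights of $u_0$ are almost surely nonzero. By Theorem 1, it suffices to reach $\Omega$ through two-step cycles without annihilating the weights at $m$ and $L$.

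Given the matrix, $g_0^TA^ig_0$ is a Gaussian quadratic form. Its mean is $\operatorname{tr}A^i$ in Problem 1 and $\operatorname{tr}A^{i+1}$ in Problem 2, and its variance is $O(n)$ when $L\le5$. So every moment of the weights of $u_0$ converges in probability. The limit law on $[0,4]$ is the arcsine law in Problem 1, whose eigenvalues are $2-2\cos(i\pi/(n+1))$. It is the semicircle law in Problem 2.

In a fixed number of cycles, $K$, $h$ and $\Psi$ are continuous functions of finitely many moments, as long as $V>0$. By Lemma 4, it is therefore enough to check the following for the limit law: in each cycle $K>6$ and $h(0)h(4)\ne0$, and after the last cycle $\Psi>\frac65\cdot16=19.2$. We write polynomials in the variable $S=A-2I$, so the endpoints correspond to $S=\pm2$.

*Case 1 (Problem 1).* The odd moments of $S$ vanish, and those of orders $2,4,6$ are $2,6,20$. Thus $a=b=2$, $V=2$, $K=30$, and $30h=12+30S-S^2$, which is nonzero at $\pm2$.

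The moments of orders $0,1,2$ of $S$ in the vector $30v$ are $1902$, $1080$ and $5564$. After one cycle we therefore have $V>2.6$, $b>2.5$ and $\Psi>21$.

*Case 2 (Problem 2).* The semicircle law is represented by $u=(1,0,0,\dots)$ and the operator $(Sy)_i=y_{i-1}+y_{i+1}$, $i\ge0$, with $y_{-1}=0$. In the first cycle $a=b=2$, $V=1$, $K=15$, and $15h=6+15S-S^2$, which is nonzero at $\pm2$. Omitting trailing zeros,

$$y:=15v=(5,15,-1),\qquad Sy=(15,4,15,-1),\qquad S^2y=(4,30,3,15,-1).$$

The moments $y^TS^iy$ for $i=0,\dots,3$ are $251,120,467,210$. In the second cycle, therefore,

$$b=\frac{622}{251},\qquad V=\frac{102817}{251^2},\qquad K=\frac{3084510}{156122}>19,\qquad \pi=S^2+\frac{3330S-192889}{102817}.$$

With an error below $10^{-6}$ in each coefficient,

$$h=0.029883+0.998361S-0.050615S^2,$$

which is nonzero at $\pm2$. With an error below $10^{-3}$ in each entry,

$$y':=hy=(14.922,\ 2.923,\ 14.794,\ -1.758,\ 0.051).$$

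Hence $453<\|y'\|^2<453.3$, $121<y'^TSy'<122$ and $\|Sy'\|^2>1116$. After two cycles we have $V>2.38$, $b>2.26$ and $\Psi>19.3$. ■

**Remark 2.** The open set in Theorem 4 cannot be replaced by a set of full measure for every Hessian. Take $\mu=6$ and $A=\operatorname{diag}(0.1,1.9,20)$, so that $\kappa=200$. A vector balanced on $(0.1,1.9)$ has $\sigma=0.9$, $V=0.77$ and $K=19.25$, so it satisfies (10).

Denote the weights by $\omega_i$, and use the coordinates $\log(\omega_2/\omega_1)$ and $\omega_3/\omega_1$. On the invariant set $\omega_3=0$, one cycle adds $2\log\frac{1.9-t}{t-0.1}$ to the first coordinate. The Jacobian at the fixed point is triangular, with diagonal entries

$$1-\frac{5V}{3\sigma^2}\in(-0.6,-0.5),\qquad \frac{h(20)^2}{\sigma^2}\in(0,0.11).$$

The fixed point is thus attracting, and an open set of initial points has the smaller factor $R_6(0.9)<0.9$.

**Remark 3.** On the quadratic test problems 77, 78, 97 and 98, Table III of [7] reports equal iteration counts for HMMSIS and HuS, and HuS is the linear conjugate gradient method there. This suggests that the code behind that table differs from (4). The present results concern the formula as printed.

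## VI. Conclusion

Under Assumption 1 and exact line search, with $\mu\ge6$ and $\kappa\ge100$, the worst-case local factor of HMMSIS is exactly $R_\mu(s)$ on every individual objective, whatever the dimension and the interior eigenvalues. The convergence theorem of [7] can therefore be strengthened to this linear rate for runs converging to the minimizer, and no further. The rate is worse than that of steepest descent, and increasing the multiplier makes it worse still. For $\mu=6$ it is also the typical rate on the two random problems of Section V.

On quadratics, multipliers $\mu\le2$ retain the Kantorovich factor, while every $\mu>1+\sqrt3$ loses it for large $\kappa$. We have not decided the range $2<\mu\le1+\sqrt3$, nor whether the lower bound is the exact worst case when $\mu<6$.
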